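# Matching Teams to Projects: Mechanism Design with Public and Confidential Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a principal who forms disjoint teams for $M$ projects out of $N$ agents. Effort is binary and hidden, and only project outcomes are observed. Each agent privately knows its cost and its probability of contributing to each project. Types are independent across agents and explicitly listed. We show that the approximability of the optimal profit depends on what agents see before they work.

With *confidential* contracts, an agent learns only its own project. For XOS projects, given value and demand oracles for their expected success probabilities, we give a polynomial-time, exactly Bayesian incentive-compatible mechanism that earns a $1-(1-1/M)^M-\epsilon$ fraction of the supremum profit. The limit $1-1/e$ is optimal.

With *public* contracts, no mechanism making polynomially many queries guarantees an $N^{-1/2+\delta}$ fraction of the best public profit, for any constant $\delta>0$. This holds with three types per agent and submodular projects, one of which takes a single worker. With known types, such projects admit a constant-factor approximation.

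Finally, in the task-matching model of Bollini, Castiglioni and Marchesi, we give a fully polynomial approximation scheme for any number of agents, where they required a constant number. Their polylogarithmic dependence on $1/\epsilon$ cannot be kept unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.

## 1 Introduction

A contract ties an agent's pay to an outcome, because the effort behind that outcome cannot be observed. A principal who staffs several projects faces two further difficulties. A project reveals only the joint result of its team, so a member can free-ride on the others. Moreover, agents know more than the principal about their own costs and skills, so they can misreport in order to obtain a better assignment.

Efficient algorithms address these difficulties separately. When types are known, [DEFK23] and [ACC+25] give constant-factor approximations for one and for many XOS projects. When types are private, Bollini, Castiglioni and Marchesi [BCM26] allow one agent per task. They solve the single-task problem, but their multi-task algorithm is polynomial only for a constant number of agents. The algorithm of [CBCG24] covers teams and private types together, but it lists all type and action profiles. This leaves the following question:

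> When can a principal efficiently form and motivate teams out of many agents with multidimensional private types?

We study a model that contains the settings of both [BCM26] and [ACC+25]. The principal collects reports, forms teams, and promises nonnegative payments that depend on project outcomes. An agent may misreport, shirk, or do both. We require exact Bayesian incentive compatibility (BIC) against all these deviations, and we seek multiplicative guarantees on profit.

### 1.1 Our Contributions

**Confidential contracts: a tight approximation.** Suppose that an agent is told only which project to work on, as in the randomized contracts of [CBCG24]. For XOS projects, given value and demand oracles for their expected success probabilities, we construct a BIC mechanism that earns a $\gamma_M-\epsilon$ fraction of the supremum profit, where
$$\gamma_M:=1-(1-1/M)^M.$$
It runs in time polynomial in the instance size and $1/\epsilon$ (Theorem 3.6). For one project, this is a fully polynomial approximation scheme. For many projects, the ratio $1-1/e$ cannot be improved even with known types and zero costs (Proposition 3.7). Thus private types and hidden effort do not worsen the achievable ratio.

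The mechanism solves a linear program on a small random distribution that contains the reported profile. We draw this distribution so that no agent's report affects its law, which makes the incentive constraints exact. To prevent free-riding, the mechanism occasionally lets an agent work alone without telling it. All performance pay is concentrated on this event, so payments can be large, although their encoding length is polynomial.

**Public contracts: a polynomial lower bound.** Suppose instead that agents see all reports, teams and contracts before they work. With known types, this is the usual setting of [DEFK23, ACC+25]. We show that a mechanism making $Q$ queries can guarantee only an
$$O\big(\log(QN)/\sqrt N\big)$$
fraction of the best public profit (Theorem 4.3). The instances have three types per agent, one single-worker task, and otherwise unrestricted submodular projects.

The reason is that team work can screen agents. The principal may want a large team in which every member matters, even when a small team produces more. Demand queries cannot find such a team. The construction uses private success probabilities, and we leave open the public problem in which only costs are private.

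**One agent per task: any number of agents.** In the model of [BCM26], we obtain a BIC mechanism with public contracts and a $1-\epsilon$ guarantee, in time polynomial in the instance size and $1/\epsilon$ (Theorem 5.1). Unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$, such a mechanism cannot be run in time polynomial in the instance size and $\log(1/\epsilon)$ (Theorem 5.2).

Exactness matters in this model. Consider one task. Each agent has success probability $1$ and cost $\eta>0$ with probability $1/N$, and otherwise has success probability $1/N$ and cost $0$. Hiring an agent of the first type at payment $\eta$ earns at least $(1-1/e)(1-\eta)$ and violates BIC by at most $\eta$. Under exact BIC, the monotonicity lemma of [BCM26] forces the second type's interim probability of being hired to be at least that of the first. The profit is then at most $2/N$. Hence an approximately BIC mechanism cannot in general be repaired at a small loss.

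### 1.2 Related Work

The algorithmic study of team contracts began with [BFN06]. Approximation algorithms for complement-free rewards were given by [DEFK23]; see [FSS26] for recent results. In [DLTW26], the principal chooses what to disclose to a team about an uncertain state. In our setting, the information is held by the agents and must be elicited. The use of random, secret instructions to overcome free-riding is due to Rahman and Obara [RO10].

A second line of work reduces Bayesian mechanism design to optimization. We follow [CDW12] in optimizing interim allocations over a sampled distribution. That reduction has an additive loss and is approximately BIC. Exact BIC was obtained for welfare in [DHKN17] and for revenue in [COVZ21], again with additive loss. These transformations charge the agents, which limited liability rules out here. The framework of [BMMP24] rounds interim relaxations by contention resolution and loses a constant factor. Placing the real input among sampled inputs is an idea of [HKM11] and, in the form closest to ours, of Dughmi and Xu [DX16]. We combine it with random shifts [CP76], which preserve every type's probability exactly.

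Our rounding uses the configuration linear program of combinatorial auctions [DNS10] and the contention resolution rule of [FV10]. The hidden-set functions in Section 4 are in the style of [SF11]. Theorem 5.2 draws on the counting barriers for interim allocations in [GNR15] and on the subset-sum ranking idea of [DDT14].

The closest works are [BCM26], [ACC+25] and [CBCG24]. From the first and the last we take the use of probability-weighted payments, and the device of mixing in a mechanism with full support to make these payments realizable.

## 2 Preliminaries

### 2.1 Multi-Project Setting

There are $N$ agents and $M$ projects. Agent $i$ has a type in a set $\Theta_i$ of size at most $K$, and we take these sets to be disjoint. Type $t$ has probability $\mu_t>0$. A profile $\theta\in\Theta:=\prod_i\Theta_i$ has probability $\mu_\theta=\prod_i\mu_{\theta_i}$. For every project $m$, type $t$ specifies a cost $c_{t,m}\in[0,1]$ and a probability $p_{t,m}\in[0,1]$.

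Project $m$ has a family of *admissible teams*, which is closed under taking subsets and contains all singletons. It also has a success function $f_m:2^{[N]}\to[0,1]$ that is XOS, that is, a maximum of nonnegative additive functions. An *allocation* is a tuple $(S_1,\dots,S_M)$ of disjoint admissible teams.

A member of $S_m$ of type $t$ either works or shirks. If it works, it pays $c_{t,m}$ and *contributes* with probability $p_{t,m}$. If $C$ is the set of contributors, the project succeeds with probability $f_m(C)$ and then gives the principal a reward of $1$. All these draws are independent. The principal observes only which projects succeed.

Let $F_m(S\mid\theta)$ be the success probability when all members of $S$ work. For each $S$ and $\theta$, there are *supporting weights* $a_i\ge0$ with
$$\sum_{i\in S}a_i=F_m(S\mid\theta),\qquad \sum_{i\in R}a_i\le F_m(R\mid\theta)\quad\forall R\subseteq S.\tag{1}$$
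To obtain them, take an additive function attaining $f_m(C)$, set it to zero outside $C$, and average over the random set $C$.

Types and probabilities are listed as rational numbers. We access projects through two oracles. Given $m$ and $\theta$, a *value query* returns $F_m(S\mid\theta)$ for an admissible $S$. A *demand query* at prices $\xi\in\mathbb Q^N$ returns an admissible $S$ maximizing $F_m(S\mid\theta)-\sum_{i\in S}\xi_i$. The oracles are deterministic, and the instance size includes a bound on the encoding length of the values.

If all teams are admissible, nonnegative prices suffice: replace negative prices by zero and add those agents to the answer. If also $p\equiv1$, we have the usual oracles for $f_m$, as in [ACC+25]. Randomized algorithms may draw uniform integers from a range given in binary.

### 2.2 Public and Confidential Contracts

A mechanism maps reports to a random allocation and random contracts $\sigma_i:\{0,1\}^M\to\mathbb R_+$. The contract $\sigma_i$ specifies the payment to agent $i$ for every vector of outcomes. Every assigned agent is asked to work. This is without loss, since an agent asked to shirk can be left unassigned with the same contract.

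Fix an agent $i$, the other agents' types, the allocation and the contracts, and suppose that the other assigned agents work. Let $P_i^1$ and $P_i^0$ be the expected payments to $i$ when it does and does not contribute. They do not depend on the true type of $i$. The gain of type $t$ from working is
$$G_i(t):=p_{t,m}(P_i^1-P_i^0)-c_{t,m}\quad\text{if }i\in S_m,$$
and $G_i(t):=0$ if $i$ is unassigned. We write $\mathbb E_t$ and $\Pr_t$ when $i$ reports $t$ and the others report truthfully. All expected payments are assumed finite, and $[r]_+:=\max\{r,0\}$.

With **public contracts**, agents see the reports, the allocation and the contracts before choosing effort. BIC requires
$$\mathbb E_t[P_i^0+G_i(t)]\ \ge\ \mathbb E_{t'}\big[P_i^0+[G_i(t)]_+\big]\qquad\forall i,\ \forall t,t'\in\Theta_i.\tag{2}$$
With **confidential contracts**, an agent knows the mechanism but sees only its own project. BIC requires
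$$\mathbb E_t[P_i^0+G_i(t)]\ \ge\ \mathbb E_{t'}[P_i^0]+\sum_m\Big[\mathbb E_{t'}\big[G_i(t)\mathbf 1\{i\in S_m\}\big]\Big]_+\qquad\forall i,\ \forall t,t'\in\Theta_i.\tag{3}$$
In each case, the constraint with $t'=t$ says that working is optimal given what the agent sees. It also implies individual rationality, because payments are nonnegative.

The *profit* is the expected reward minus the expected payments. We denote its suprema under (2) and (3) by $\mathrm{SUP}_{\rm pub}$ and $\mathrm{SUP}_{\rm conf}$. Since (2) implies (3), we have $\mathrm{SUP}_{\rm pub}\le\mathrm{SUP}_{\rm conf}$.

## 3 An Approximately Optimal Mechanism with Confidential Contracts

We first summarize incentives by polynomially many interim quantities. We then replace the prior by a random distribution with small support, and show that a linear program on this distribution retains almost all the profit. Finally, we turn its solution into teams and contracts.

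Profit can be a tiny difference between reward and payments. For this reason, each step scales reward and payments by the same factor.

### 3.1 Reducing incentives to plans

**Definition 3.1.** A *plan* $z=(x,\beta,w)$ consists of nonnegative numbers $x_{t,m}$, $\beta_{t,m}$ and $w_t$, with $x_{t,m}=\beta_{t,m}=0$ whenever $p_{t,m}=0$, such that
$$w_t+\sum_m(p_{t,m}\beta_{t,m}-c_{t,m}x_{t,m})\ \ge\ w_{t'}+\sum_m[p_{t,m}\beta_{t',m}-c_{t,m}x_{t',m}]_+\tag{4}$$
for all $i$ and $t,t'\in\Theta_i$. Its cost is
$$\mathrm{Pay}(z):=\sum_i\sum_{t\in\Theta_i}\mu_t\Big(w_t+\sum_mp_{t,m}\beta_{t,m}\Big).$$

Plans form a convex cone. With one auxiliary variable for each positive part, this cone has a linear description of polynomial size.

**Lemma 3.2.** *For every mechanism satisfying (3), there are a plan $z$ and an allocation rule with interim probabilities $x_{t,m}$ such that $\mathrm{Pay}(z)$ equals the mechanism's expected payments and the rule has the mechanism's expected reward.*

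*Proof.* For $t\in\Theta_i$, set
$$x_{t,m}=\Pr\nolimits_t[i\in S_m],\qquad \beta_{t,m}=\mathbb E_t[(P_i^1-P_i^0)\mathbf 1\{i\in S_m\}],\qquad w_t=\mathbb E_t[P_i^0].$$
Then (3) becomes (4), and the expected payments equal $\mathrm{Pay}(z)$. Taking $t'=t$ gives $p_{t,m}\beta_{t,m}\ge c_{t,m}x_{t,m}$ for every $m$. Thus $\beta_{t,m}\ge0$ if $p_{t,m}>0$.

If $p_{t,m}=0$, then $c_{t,m}x_{t,m}=0$. Withdraw $i$ from project $m$ whenever it reports $t$, and set $x_{t,m}=\beta_{t,m}=0$. The reward, the cost of the plan and the left sides of (4) are unchanged. The right sides do not increase. ∎

We also need a plan with full support. Let $\Lambda$ be the maximum of $1$ and all ratios $c_{t,m}/p_{t,m}$ with $p_{t,m}>0$. Define $z^\circ$ by
$$x^\circ_{t,m}=\frac{\mathbf 1\{p_{t,m}>0\}}{NM},\qquad\beta^\circ=\Lambda x^\circ,\qquad w^\circ=0.$$
The left side of (4) is then $\sum_m[p_{t,m}\Lambda-c_{t,m}]_+/(NM)$. The right side is the same sum over a subset of the projects. Hence $z^\circ$ is a plan, and $\mathrm{Pay}(z^\circ)\le\Lambda$.

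### 3.2 Sampling a small prior

A *table* is a distribution $\pi$ on $\Theta$ under which every type $t$ has probability exactly $\mu_t$. Types may be correlated under $\pi$.

**Lemma 3.3.** *For every integer $L\ge1$, there is a random table $\pi$, supported on at most $LNK$ profiles, with the following properties.*

1. *For every $\theta$, we have $\mathbb E[\pi(\theta)]=\mu_\theta$.*
2. *Given $\theta$, one can draw a table from the law $\Pr[\pi]\,\pi(\theta)/\mu_\theta$ in time polynomial in the instance size and $L$.*
3. *For every $h:\Theta\to[0,1]$, $t\in\Theta_i$ and $\delta>0$,*
$$\Pr\Big[\,\big|\mathbb E_{\theta\sim\pi}[h\mid\theta_i=t]-\mathbb E_{\theta\sim\mu}[h\mid\theta_i=t]\big|>\delta\Big]\le2e^{-2L\delta^2}.$$

*Proof.* Let $D$ be a common denominator of all the $\mu_t$. For each agent, partition the cycle $\mathbb Z_D$ into arcs, one of length $D\mu_t$ for each of its types. For $s\in\mathbb Z_D^N$, let $\theta(s)$ be the profile whose $i$th entry labels the arc containing $s_i$.

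Let $\pi^s$ be the law of $\theta(s+u\mathbf 1)$ for uniform $u\in\mathbb Z_D$. Each $s_i+u$ is uniform, so $\pi^s$ is a table. The profile changes at most $NK$ times as $u$ goes around the cycle. Hence $\pi^s$ has support size at most $NK$, and we can compute it by sorting these breakpoints. Define
$$\pi:=\frac1L\sum_{k=1}^L\pi^{s^k},$$
where $s^1,\dots,s^L$ are independent and uniform. The first property holds because $s+u\mathbf 1$ is uniform when $s$ is.

For the second property, draw $\pi$ and then $\theta\sim\pi$. Equivalently, draw $k$ and $u$ uniformly and set $\theta=\theta(s^k+u\mathbf 1)$. By symmetry, fixing $k=1$ does not change the law of $(\pi,\theta)$. Replacing $s^1$ by $s^1+u\mathbf 1$ changes neither its distribution nor $\pi^{s^1}$, so we may also take $\theta=\theta(s^1)$. To condition on $\theta$, we therefore draw each $s_i^1$ uniformly from the arc of $\theta_i$, and draw $s^2,\dots,s^L$ uniformly. By Bayes' rule, the resulting table has the stated law.

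For the third property, every $\pi^{s^k}$ gives type $t$ probability $\mu_t$. Thus the conditional mean under $\pi$ is the average of the $L$ conditional means under the $\pi^{s^k}$. These are independent, lie in $[0,1]$, and have expectation $\mathbb E_\mu[h\mid\theta_i=t]$. Hoeffding's inequality gives the bound. ∎

Our mechanism draws a table from the reported profile as in the second property. Suppose that agent $i$ reports $t$ and the others report truthfully. The probability of a pair $(\pi,\theta)$ with $\theta_i=t$ is then
$$\frac{\mu_\theta}{\mu_t}\cdot\frac{\Pr[\pi]\,\pi(\theta)}{\mu_\theta}=\Pr[\pi]\cdot\pi(\theta\mid\theta_i=t).\tag{5}$$
So the law of the table does not depend on the report. Given the table, the agent faces the prior $\pi$.

### 3.3 A linear program on the table

For a table $\pi$, consider the following program. Its variables are a plan $z$ and a weight $y_m(S\mid\theta)\ge0$ for each project $m$, admissible team $S$ and profile $\theta$ in the support of $\pi$.
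$$
\begin{aligned}
V(\pi):=\max\quad&\sum_\theta\pi(\theta)\sum_{m,S}y_m(S\mid\theta)F_m(S\mid\theta)-\mathrm{Pay}(z)\\
\text{s.t.}\quad&\sum_Sy_m(S\mid\theta)\le1&&\forall m,\theta,\\
&\sum_m\sum_{S\ni i}y_m(S\mid\theta)\le1&&\forall i,\theta,\\
&\sum_{\theta:\theta_i=t}\pi(\theta)\sum_{S\ni i}y_m(S\mid\theta)=\mu_tx_{t,m}&&\forall i,\ t\in\Theta_i,\ m.
\end{aligned}\tag{6}
$$
The zero solution is feasible, so $0\le V(\pi)\le M$. For $\epsilon\in(0,1/8)$, set
$$\delta:=\frac{\epsilon}{2(N+M)},\qquad L:=\Big\lceil\frac{\ln(4NKM/\epsilon)}{2\delta^2}\Big\rceil.$$

**Lemma 3.4.** *An optimal solution of (6) with polynomial support can be computed in polynomial time using value and demand queries. Moreover, the random table of Lemma 3.3 satisfies*
$$\mathbb E[V(\pi)]\ge(1-2\epsilon)\,\mathrm{SUP}_{\rm conf}.$$

*Proof.* The program has polynomially many constraints, and polynomially many variables other than $y$. After division by $\pi(\theta)$, the dual constraints for fixed $m$ and $\theta$ have the form
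$$F_m(S\mid\theta)-\sum_{i\in S}\xi_i\le u\qquad\text{for all admissible }S,$$
where $\xi$ and $u$ are linear in the dual variables. One demand query and one value query separate over them. The ellipsoid method therefore solves the dual and yields an optimal primal solution with polynomial support [GLS88].

For the bound, fix a mechanism satisfying (3) with profit $U\ge0$, and take its plan $z$ and allocation rule from Lemma 3.2. We show that, with probability at least $1-\epsilon$, the table supports the same plan and at least the same reward, both divided by $1+\epsilon$.

**Decomposing the reward.** For a pair $e=(t,m)$ with $t\in\Theta_i$, let $v_e:=p_{t,m}f_m(\{i\})$ be the success probability of $i$ working alone. Fix supporting weights for every team that the rule forms at every profile. When $i$ has type $t$ and belongs to $S_m$, define its *loss* as $v_e-a_i$. It is nonnegative by (1). Let
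$$d_e:=\mathbb E_t[(v_e-a_i)\mathbf 1\{i\in S_m\}].$$
The rule's expected reward is $\sum_{e=(t,m)}\mu_t(x_ev_e-d_e)$.

**Removing the largest losses.** For each $e=(t,m)$, we remove $i$ from some of its assignments to $m$ under report $t$. We keep the original supporting weights.

- If $x_e\le\delta$, remove all these assignments and set $\tau_e=0$.
- Otherwise, remove those with the largest losses, of total probability exactly $\delta$ under $\Pr_t$, randomizing at ties. Let $\tau_e$ be the threshold, so that removed losses are at least $\tau_e$ and retained losses are at most $\tau_e$.

For $\theta_i=t$, let $X_e(\theta)$ be the probability that $i$ is retained in $S_m$. Let $D_e(\theta)$ be the expectation of its loss times the indicator of this event. Both vanish identically if $x_e\le\delta$. Otherwise, $X_e\in[0,1]$ has conditional mean $x_e-\delta$ under $\mu$, and $D_e\in[0,\tau_e]$ has conditional mean at most $d_e-\delta\tau_e$.

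Let $\hat x_e$ and $\hat d_e$ be their conditional means under $\pi$. Apply Lemma 3.3 to $X_e$, and to $D_e/\tau_e$ when $\tau_e>0$. By a union bound, with probability at least $1-\epsilon$,
$$x_e-2\delta\le\hat x_e\le x_e,\qquad\hat d_e\le d_e\qquad\forall e.\tag{7}$$

**Restoring the interim probabilities.** Suppose that (7) holds, and let $y_m(\cdot\mid\theta)$ be the law of the retained team. By (1), its reward under $\pi$ is at least $\sum_e\mu_t(\hat x_ev_e-\hat d_e)$.

For every $\theta$, $i$ and $m$, add $x_e-\hat x_e$ to $y_m(\{i\}\mid\theta)$, where $e=(\theta_i,m)$. The last constraint of (6) now holds exactly. The reward is now at least
$$\sum_e\mu_t(x_ev_e-\hat d_e)\ge\sum_e\mu_t(x_ev_e-d_e).$$
The left sides of the first two constraints are at most $1+2\delta N$ and $1+2\delta M$. Dividing $y$ and $z$ by $1+\epsilon$ therefore gives a feasible solution of value at least $U/(1+\epsilon)$.

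Since $V(\pi)\ge0$ for every table, we get $\mathbb E[V(\pi)]\ge\frac{1-\epsilon}{1+\epsilon}U\ge(1-2\epsilon)U$. Taking the supremum over mechanisms completes the proof. ∎

### 3.4 Computing the mechanism

We use the following result of Feige and Vondrák [FV10]. Suppose that players request an item independently, with probabilities $q_1,\dots,q_M$ that are not all zero. There is a polynomial-time rule that gives the item to one requester, such that each player, conditional on requesting, receives it with probability exactly
$$\rho=\frac{1-\prod_m(1-q_m)}{\sum_mq_m}.$$

**Lemma 3.5.** *Fix $\theta$, and let $y$ have polynomial support and satisfy the first two constraints of (6). In polynomial time, one can draw an allocation such that, for all $i$ and $m$,*
$$\Pr[i\in S_m]=\gamma_M\sum_{S\ni i}y_m(S\mid\theta),\qquad\mathbb E[F_m(S_m\mid\theta)]\ge\gamma_M\sum_Sy_m(S\mid\theta)F_m(S\mid\theta).$$

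*Proof.* Independently for each project, draw a tentative team $R_m$ from $y_m(\cdot\mid\theta)$, placing the remaining probability on the empty team. For an agent $i$, let $q_m=\Pr[i\in R_m]$ and $s=\sum_mq_m\le1$. If $s>0$, the AM–GM inequality and concavity give
$$\rho\ge\frac{1-(1-s/M)^M}{s}\ge\gamma_M.$$
Apply the rule above to the projects that request $i$, and keep the resulting assignment with probability $\gamma_M/\rho$.

The requests of the other projects are independent of $R_m$. Hence, given $R_m$, each of its members stays with probability exactly $\gamma_M$. This proves the first claim. The second follows by applying (1) to $R_m$. ∎

Given the reports $\theta$, the mechanism proceeds as follows.

1. Draw a table $\pi$ as in the second property of Lemma 3.3.
2. Compute an optimal solution $(y,z)$ of (6), with value $V$. Use a deterministic algorithm that receives the support of $\pi$ in lexicographic order and is not told which profile was reported. If $V=0$, assign nobody, pay nothing and stop.
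3. Set $\zeta:=\epsilon\min\{1,V/\Lambda\}$ and $z':=(1-\epsilon)\gamma_Mz+\zeta z^\circ$.
4. With probability $1-\epsilon$, form teams by Lemma 3.5. With probability $\zeta$, hold an *audit*: draw $(i,m)$ uniformly and, if $p_{\theta_i,m}>0$, assign $i$ alone to $m$. Make no other assignments.
5. Pay each agent $i$ the fixed amount $w'_{\theta_i}$. If $i$ is audited on $m$ and $m$ succeeds, pay it an additional
$$\frac{NM\,\beta'_{\theta_i,m}}{\zeta\,f_m(\{i\})}.$$

If $f_m(\{i\})=0$, agent $i$ never affects project $m$. We set its probabilities $p_{t,m}$ to zero in advance, so the last payment is well defined.

**Theorem 3.6.** *For XOS projects with value and demand oracles for $F_m(\cdot\mid\theta)$, and for every $\epsilon>0$, there is a BIC mechanism with confidential contracts and profit at least $(\gamma_M-\epsilon)\,\mathrm{SUP}_{\rm conf}$. It runs on every report in time polynomial in the instance size and $1/\epsilon$.*

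*Proof.* The running time follows from Lemmas 3.3–3.5. For a table with $V=0$, define $z':=0$. Then $z'$ is a plan for every table.

Suppose that agent $i$ reports $t$, and condition on $\pi$. By (5), the profile has law $\pi(\cdot\mid\theta_i=t)$. By the last constraint of (6) and Lemma 3.5, the agent is assigned to $m$ with probability $x'_{t,m}$.

An audited project fails if its only member does not contribute, so $P_i^0=w'_t$. The difference $P_i^1-P_i^0$ equals $NM\beta'_{t,m}/\zeta$ when $i$ is audited on $m$, and it is zero outside audits. Consequently,
$$\mathbb E_t[(P_i^1-P_i^0)\mathbf 1\{i\in S_m\}\mid\pi]=\beta'_{t,m}.$$
By (5), the law of $\pi$ is the same for every report. Constraint (3) is therefore exactly constraint (4) for $\mathbb E_\pi[z']$. It holds because plans form a convex set.

Under truthful reporting and given $\pi$, the expected payments are $\mathrm{Pay}(z')$. The reward is at least $(1-\epsilon)\gamma_M$ times the reward term of (6). Thus the conditional profit is at least
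$$(1-\epsilon)\gamma_MV-\zeta\Lambda\ge(\gamma_M-2\epsilon)V.$$
By Lemma 3.4, the profit is at least $(\gamma_M-4\epsilon)\,\mathrm{SUP}_{\rm conf}$. Rescaling $\epsilon$ completes the proof. ∎

**Proposition 3.7.** *For every constant $\epsilon>0$, no randomized mechanism making polynomially many value and demand queries always earns $(1-1/e+\epsilon)\,\mathrm{SUP}_{\rm conf}$, even when $K=1$.*

*Proof.* Let all teams be admissible, with $p\equiv1$ and $c\equiv0$. Then $\mathrm{SUP}_{\rm conf}$ is the optimal welfare of a combinatorial auction whose bidders are the projects and whose items are the agents. By [DNS10], a randomized protocol that beats the ratio $1-1/e$ by a constant for XOS bidders needs exponential communication.

Profit is at most welfare. Repeating the assumed mechanism $O(1/\epsilon)$ times would therefore find a $(1-1/e+\epsilon/2)$-approximate allocation with probability at least $2/3$. Each query can be answered by one bidder with polynomially many bits, which contradicts the lower bound. ∎

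## 4 Hardness of Public Contracts

With public contracts, an agent knows whether its effort matters. We construct instances in which almost all the profit comes from finding large teams where everyone's effort does.

There is one valuable task, and rare *experts* are good at it. Common *amateurs* would like to pose as experts, so they must be paid to stay away. *Bystanders* can claim the same payment, and we choose the parameters so that these payments use up the gain from hiring experts. The principal can save money by paying amateurs through team work, which bystanders dislike. This works only if the bystander cannot shirk for free.

**The instances.** Fix integers $n\ge2$ and $\ell\ge1$, and set
$$N=n^2,\qquad q=\frac1N,\qquad\nu=\frac{1-q}2,\qquad c=\frac{1-q}{2-q},\qquad\Delta=\frac{q}{4n(\ell+1)}.$$
Note that $\nu\ge1/4$, $c\le1/2$ and $c=(1-q)(1-c)$. The projects are $0,1,\dots,n$, and every agent has the following types.

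| Type | Probability | $(p,\text{cost})$ on project $0$ | $(p,\text{cost})$ on projects $1,\dots,n$ |
|---|---|---|---|
| Expert $E$ | $q$ | $(1,c)$ | $(1,0)$ |
| Amateur $A$ | $\nu$ | $(q,0)$ | $(1,0)$ |
| Bystander $B$ | $\nu$ | $(0,1)$ | $(1,\Delta)$ |

Project $0$ takes at most one worker and succeeds exactly when that worker contributes. The other projects admit every team. Partition the agents into blocks $I_1,\dots,I_n$ of size $n$. For a hidden set $T\subseteq[N]$ and $j\in[n]$, define
$$\varphi(s):=\min\Big\{s,\ \ell+\frac{s-\ell}{n}\Big\},\qquad f_j^T(S):=4\Delta\cdot\min\big\{\ell+1,\ |(S\cap I_j)\setminus T|+\varphi(|S\cap I_j\cap T|)\big\}.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. So $f_j^T$ is a truncated sum of monotone submodular functions, and is itself monotone submodular. These $n$ projects together yield reward at most $4\Delta n(\ell+1)=q$.

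Say that $S$ *exposes* $T$ on project $j$ if $S\cap I_j\subseteq T$ and $|S\cap I_j|>\ell$. From the definition,
$$f_j^T(S)\le f_j^\varnothing(S)=4\Delta\min\{\ell+1,|S\cap I_j|\},\quad\text{with equality unless $S$ exposes $T$ on $j$.}\tag{8}$$

**Lemma 4.1.** *In the instance with hidden set $T$, we have $\mathrm{SUP}_{\rm pub}\ge\nu\Delta|T|$.*

*Proof.* Assign project $0$ to a uniformly random agent among those reporting $E$, and pay it $1-c$ on success. Agents reporting $E$ receive no other payment. By Jensen's inequality, such an agent is selected with probability $x\ge1/(1+(N-1)q)\ge1/2$. Let
$$r:=q(1-c)x\ge q/4.$$

For $j\in[n]$, let $S_j$ consist of the agents in $T\cap I_j$ who report $A$. Each $i\in S_j$ has marginal value at least $4\Delta/n$. Pay it
$$\alpha_i:=\frac{\Delta}{f_j^T(S_j)-f_j^T(S_j\setminus\{i\})}\le\frac n4$$
if project $j$ succeeds, together with the fixed amount $r-\alpha_if_j^T(S_j)$. This amount is nonnegative, since $\alpha_if_j^T(S_j)\le n\Delta(\ell+1)=q/4$. For this agent, $P_i^1=r$ and $P_i^0=r-\Delta$.

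All other agents are unassigned. An agent outside $T$ who reports $A$ is paid $r$. An agent $i$ who reports $B$ is paid $r_i:=r-\Delta\mathbf 1\{i\in T\}\ge0$.

Using $1-2c=q(1-c)$, the utilities under optimal effort are as follows.

| True type | Report $E$ | Report $A$ | Report $B$ |
|---|---|---|---|
| $E$ | $r$ | $r$ | $r_i$ |
| $A$ | $r$ | $r$ | $r_i$ |
| $B$ | $0$ | $r_i$ | $r_i$ |

Every truthful assigned agent has a nonnegative gain from working. Hence (2) holds.

Agent $i$ generates expected profit $qxc=(1-q)r$ as an expert. As an amateur or a bystander, it receives expected payments $\nu(r+r_i)=(1-q)r-\nu\Delta\mathbf 1\{i\in T\}$. Summing over agents proves the claim. ∎

Call agent $i$ *pivotal* if $i\in S_j$ and $f_j^T(S_j)>f_j^T(S_j\setminus\{i\})$ for some $j\in[n]$. Let $Z$ be the number of pivotal agents under truthful reporting.

**Lemma 4.2.** *Every BIC mechanism with public contracts has profit at most $6q+\Delta\,\mathbb E[Z]$.*

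*Proof.* Fix an agent $i$, and let $u_t$ be the truthful utility of type $t$. For $t\in\{E,A\}$, define
$$x_t=\Pr\nolimits_t[i\in S_0],\quad\beta_t=\mathbb E_t[(P_i^1-P_i^0)\mathbf 1\{i\in S_0\}],\quad r_t=\mathbb E_t[P_i^0+G_i(t)\mathbf 1\{i\notin S_0\}].$$
Constraint (2) with $t'=t$ gives $\beta_t,r_t\ge0$. Moreover,
$$u_E=r_E+\beta_E-cx_E,\qquad u_A=r_A+q\beta_A.$$

Types $E$ and $A$ agree outside project $0$. Their constraints against imitating each other therefore imply
$$u_A\ge r_E+q\beta_E\ge q(u_E+cx_E),\qquad u_E\ge r_A+[\beta_A-cx_A]_+.$$
Combining them gives $r_A+q\beta_A\ge q(r_A+\beta_A-cx_A+cx_E)$. Since $c=(1-q)(1-c)$, this is
$$r_A\ge q(1-c)(x_E-x_A).\tag{9}$$
We also have $u_E\ge r_A$ and $u_A\ge r_A$.

A bystander can report $A$ and work exactly when it is pivotal, because teams are public. When it is assigned to a project $j\ge1$ but is not pivotal, its effort does not affect the law of the outcomes, so $P_i^1=P_i^0$. Therefore
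$$u_B\ge r_A-\Delta\Pr\nolimits_A[i\text{ is pivotal}].$$
The agent's expected utility is thus at least $r_A-\nu\Delta\Pr_A[i\text{ is pivotal}]$.

Profit equals reward minus effort costs minus utilities. The expected reward minus cost of agent $i$ on project $0$ is at most $q(1-c)x_E+\nu qx_A$. By (9), subtracting its expected utility leaves at most
$$q(1-c+\nu)x_A+\nu\Delta\Pr\nolimits_A[i\text{ is pivotal}]\ \le\ 5q\,\nu x_A+\Delta\Pr[i\text{ is pivotal}].$$
The terms $\nu x_A$ sum to at most $1$ over all agents, since project $0$ takes one worker. Summing, and adding the reward of at most $q$ from the other projects, proves the lemma. ∎

**Theorem 4.3.** *Let $Q\ge1$ and $\ell=\lceil\log_2(N(Q+N))\rceil$. Consider a randomized algorithm that implements a BIC mechanism with public contracts on each instance above. Suppose that it makes at most $Q$ value and demand queries in total, including preprocessing. Then, for some $T$ and some tie-breaking rule of the demand oracle, $\mathrm{SUP}_{\rm pub}>0$ and the algorithm's profit is at most*
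$$\frac{224(\ell+1)}{\sqrt N}\,\mathrm{SUP}_{\rm pub}.$$

*Proof.* Fix a demand oracle for $T=\varnothing$. By (8), any of its answers that does not expose $T$ on the queried project is also a valid answer for $T$. Let the oracle for $T$ return that answer whenever this is the case. Queries to project $0$ do not depend on $T$.

Draw $T$ uniformly from all subsets of $[N]$. Fix the type profile and the algorithm's random choices, and consider its run on the instance $T=\varnothing$. List the following sets, each with its project $j\ge1$:

- the sets named in value queries;
- the answers to demand queries;
- the sets $S_j\setminus\{i\}$ with $i\in S_j$, for the final allocation.

There are at most $Q+N$ such sets, and they do not depend on $T$. Each exposes $T$ with probability at most $2^{-\ell}$.

If none exposes $T$, the run on the instance $T$ is identical. In that run, a team with $|S_j\cap I_j|\ge\ell+2$ has no pivotal member, by (8). Every other team has at most $\ell+1$ pivotal members. Averaging over $T$, the profile and the random choices gives
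$$\mathbb E[Z]\le n(\ell+1)+N(Q+N)2^{-\ell}\le2n(\ell+1).$$

Since $\Pr[|T|\ge N/2]\ge1/2$, some $T$ has both $|T|\ge N/2$ and $\mathbb E[Z\mid T]\le4n(\ell+1)$. For this $T$, Lemma 4.2 bounds the algorithm's profit by $7q$. Lemma 4.1 gives
$$\mathrm{SUP}_{\rm pub}\ge\frac{\Delta N}8=\frac{qn}{32(\ell+1)},$$
and the claim follows. ∎

Private types are essential to this result. With one type per agent, the public optimum is attained by a deterministic allocation with linear contracts. We can then either staff only project $0$, or run the algorithm of [ACC+25] on the other projects. The better option is a constant-factor approximation.

## 5 One Agent per Task

We now turn to the multi-task model of [BCM26]. Every project takes at most one worker, $f_m(\{i\})=1$, and an agent is paid only when its own task succeeds. Contracts are public. Constraint (2) is then their BIC and individual rationality requirement. We allow random payments, which they show do not change the supremum profit. We denote this supremum by $\mathrm{SUP}$.

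### 5.1 An approximation scheme for any number of agents

**Theorem 5.1.** *In this model, for every $\epsilon>0$, there is a BIC and individually rational mechanism with profit at least $(1-\epsilon)\,\mathrm{SUP}$. It runs on every report in time polynomial in the instance size and $1/\epsilon$, for arbitrary $N$, $M$ and $K$.*

*Proof.* Here $P_i^0=0$, so Lemma 3.2 produces a plan with $w=0$. The proof of Lemma 3.4 only rescales that plan. Hence, after adding the constraint $w=0$ to (6), we still have $\mathbb E[V(\pi)]\ge(1-2\epsilon)\,\mathrm{SUP}$. Demand queries are answered by checking the empty team and the singletons.

We make two changes to the mechanism of Section 3.4. First, the weights $y_m(\{i\}\mid\theta)$ form a fractional bipartite matching. By the Birkhoff–von Neumann decomposition, we can draw a matching with exactly these marginals. We use it in place of Lemma 3.5 and replace $\gamma_M$ by $1$.

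Second, whenever an agent reporting $t'$ is assigned task $m$, including in an audit, we offer it $\beta'_{t',m}/x'_{t',m}$ on success. An assigned agent has $x'_{t',m}>0$. Moreover, $\beta'_{t',m}>0$ implies $x'_{t',m}\ge\zeta/(NM)>0$, so these offers realize all of $\beta'$.

Given $\pi$, an offer depends only on the agent's own report and task. By (5), the two sides of (2), conditional on $\pi$, are therefore the two sides of (4) for the plan $z'$. The law of $\pi$ does not depend on the report, so averaging proves (2).

As before, the profit given $\pi$ is at least $(1-2\epsilon)V(\pi)$. The total profit is at least $(1-4\epsilon)\,\mathrm{SUP}$, and we rescale $\epsilon$. ∎

### 5.2 A lower bound on the running time

For constant $N$, the algorithm of [BCM26] is polynomial in $\log(1/\epsilon)$. This does not extend to arbitrary $N$, even if we only need to run the mechanism on one report.

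**Theorem 5.2.** *Unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$, no algorithm can, for every instance and $\epsilon$, run a BIC mechanism with profit at least $(1-\epsilon)\,\mathrm{SUP}$ in time polynomial in the instance size and $\log(1/\epsilon)$. This holds even for $K=3$.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with distinct subset sums, where $n\ge2$. The *rank* of $s\in\{0,1\}^n$ is the number of vectors $s'$ with $a\cdot s'\le a\cdot s$.

Computing ranks is $\#\mathsf P$-hard. Indeed, given a knapsack instance with weights $b_1,\dots,b_{n-1}$ and capacity $b_n$, set $a_i=2^nb_i+2^{i-1}$. The subset sums are distinct, and the rank of the $n$th unit vector is one more than the number of feasible knapsack sets. By binary search, it suffices to decide with bounded error whether a given $s$ has rank at most $k$, for $1\le k\le2^n$.

**The instance.** Set $\kappa=k/2^n$ and $h=1/(8(1+\sum_ia_i))$. The agents are $0,\dots,n$, and the tasks are $0,\dots,n$ and $*$. All pairs of a type and a task not listed below have success probability $0$ and cost $1$.

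Agent $i\in[n]$ has a uniform type $s_i\in\{0,1\}$. It can perform task $m\in\{i-1,i\}$ at zero cost, with success probability
$$\tfrac14+\tfrac14\mathbf 1\{1\le m\le n-1\}+ha_is_i\mathbf 1\{m=i-1\}.$$
Agent $0$ has three equally likely types, each of which succeeds surely on its listed tasks:

- type $X$ performs task $0$ at cost $3/4$;
- type $Y$ performs task $*$ at cost $\kappa/2$;
- type $Z$ performs task $0$ at cost $1/4$ and task $*$ at cost $0$.

Let $W=(2n-1)/4$. Assigning each $i\in[n]$ to task $i$ gives reward $W$. Assigning each to task $i-1$ gives $W+h\,a\cdot s$. Any other assignment of these agents to their listed tasks omits an agent or one of the tasks $1,\dots,n-1$, and gives less than $W$.

**An upper bound on profit.** Let $b$ be the $k$th smallest subset sum. Set $\tau=h(b+1/2)$ and $\lambda=1/2-2\tau\in(0,1)$. These numbers are used only in the analysis.

In any BIC mechanism, let $x_X$ and $x_Y$ be the interim probabilities that types $X$ and $Y$ receive their listed tasks. Their payments must cover their costs. By imitating them, type $Z$ obtains at least $x_X/2$ and $\kappa x_Y/2$, respectively. Hence its utility satisfies
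$$u_Z\ge(1/4-\tau)x_X+(1-\lambda)\kappa x_Y/2.\tag{10}$$

Give each assignment a *weight* equal to its success probability minus its cost, with two exceptions. Type $X$ on task $0$ has weight $\tau$, and type $Y$ on task $*$ has weight $1-\kappa+\lambda\kappa/2>0$. Profit is expected surplus minus utilities, and all utilities are nonnegative. By (10), profit is therefore at most the expected weight of the allocation.

**The bound is attained.** A maximum-weight allocation gives task $*$ to types $Y$ and $Z$. It gives task $0$ to type $X$ exactly when $h\,a\cdot s<\tau$, that is, when $s$ has rank at most $k$. Under this rule, $x_X=\kappa$ and $x_Y=1$.

On success, pay type $X$ the amount $3/4$, pay types $Y$ and $Z$ the amount $\kappa/2$, and pay the other agents nothing. Type $Z$ obtains $\kappa/2$ from every report, and all other types obtain $0$ under optimal effort. So the mechanism is BIC and (10) is tight. Thus $\mathrm{SUP}$ equals the expected maximum weight.

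**Reading off the rank.** The profile $(X,s)$ has probability $2^{-n}/3$. At this profile, a wrong decision about whether agent $0$ receives task $0$ loses weight at least $|\tau-h\,a\cdot s|\ge h/2$. Take
$$\epsilon=\frac{h\,2^{-n}}{18(n+1)}.$$
Since $\mathrm{SUP}\le n+1$, a $(1-\epsilon)$-optimal mechanism makes the wrong decision with probability at most $1/3$. The number $\log(1/\epsilon)$ is polynomial in the input length. Running the mechanism on $(X,s)$ therefore decides, in randomized polynomial time, whether $s$ has rank at most $k$. ∎
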